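# Minimax Forecasting of Additive Nonlinear Vector Autoregressions with Hidden Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

The theory of high-dimensional additive nonlinear vector autoregressive (VAR) models assumes that every variable is recorded. We consider a system of arbitrary size in which only $r$ variables are observed, and compare forecasts with the nonlinear filter that knows the whole system. Each equation contains at most $s\ge2$ compactly supported functions of smoothness $\beta\ge1$, whose Lipschitz constants sum to at most $\rho<1$. The observed errors contain an independent Gaussian part, and hidden variables may be noise-free.

Fix $r$. If the errors are independent across coordinates, with laws in a class of controlled entropy, the minimax Kullback–Leibler risk from $n$ observations is
$$n^{-\min\{2\beta/(2\beta+1),\,\alpha\}+o(1)},\qquad \alpha=\frac{\log(s/\rho^2)}{2\log(s/\rho)}.$$
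Hidden variables thus leave the univariate exponent unchanged exactly when $s^{2\beta-1}\rho^2\le1$. If the errors are otherwise arbitrarily dependent across coordinates, with exponential moments in the observed ones, the risk is $n^{-1/2+o(1)}$ for all $s,\rho,\beta$, including $s=\infty$. No bound depends on the number of hidden variables. The lower bounds require the support and the Hölder radius to exceed fixed constants. The forecasts attaining the upper bounds are not computationally efficient.

## 1 Introduction

Large dynamic systems are rarely observed in full. An expression experiment follows some genes of a regulatory network, an electrode array records some neurons of a circuit, and a macroeconomic panel leaves out most of the economy. The unrecorded variables drive the recorded ones and are driven by them. Their number is unknown and may far exceed the sample size.

VAR models are a standard description of such systems. Basu and Michailidis (2015) analysed sparse linear models, and Zhou and Raskutti (2019) studied sparse additive autoregressive networks. Our starting point is Han, Chen and Wu (2025), who consider
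$$X_t=h(X_{t-1})+\epsilon_t\in\mathbb R^p,\qquad h_j(x)=\sum_{k=1}^p h_{jk}(x_k),\tag{1}$$
with i.i.d. errors. Under a componentwise contraction condition, they derive concentration inequalities and convergence rates for a group lasso. These results require the whole vector $X_t$, whereas their application concerns eight genes of a larger network. Once a coordinate is omitted, the remaining process is in general neither Markov nor additive, and its best forecast is a nonlinear function of its entire past.

Hidden variables are better understood in parametric settings. Jalali and Sanghavi (2012) and Geiger et al. (2015) study linear systems with latent components, and Tsiamis and Pappas (2023) compete with an unknown Kalman filter. For hidden Markov models with finitely many states, Sharan et al. (2018) show that a short memory suffices for prediction. Han, Jiang and Wu (2024) determine the minimax prediction risk, which grows with the number of states. Tong and van Handel (2014) and Whiteley (2021) prove filter stability in high or infinite dimension when the model is known. To our knowledge, minimax rates have not been available for (1) with hidden coordinates.

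We ask whether the optimal filter of (1) can be learned at a polynomial rate, however many variables are hidden, and how that rate depends on smoothness, sparsity and the strength of dependence. Under the assumptions summarized in the abstract and stated in Sections 2 and 3, and for fixed $r$, the minimax risk is as follows, up to factors $n^{o(1)}$.

| Errors across coordinates | $s^{2\beta-1}\rho^2\le1$ | $s^{2\beta-1}\rho^2>1$ |
|---|---|---|
| Independent (Theorem 2) | $n^{-2\beta/(2\beta+1)}$ | $n^{-\alpha}$ |
| Dependent (Theorem 3) | $n^{-1/2}$ | $n^{-1/2}$ |

So additivity keeps its statistical value even though the observed process is not additive. In the fully observed theory of Han, Chen and Wu (2025), $\rho$ affects only constants. Here it enters the exponent. Dependence among the hidden errors removes all gain in the exponent from sparsity and smoothness.

The upper bounds rest on two arguments. First, unrolling (1) gives a deep network with unknown functions on its edges, and we bound its entropy uniformly in its width and depth. Second, with dependent errors the hidden error law is an arbitrary measure in unbounded dimension. We write likelihood ratios as posterior averages and draw from the posterior by rejection sampling. With the randomness of the sampler held fixed, the hidden errors effectively take few values, and the network bound applies again.

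Section 2 gives the complexity bounds, Section 3 gives the forecasting results, and Section 4 contains the proofs.

We write $\|\cdot\|_\infty$ for the maximum norm of a vector, the supremum norm of a function and the largest absolute row sum of a matrix. With $b=\lceil\beta\rceil-1$, the Hölder norm is
$$\|f\|_{C^\beta}=\sum_{i\le b}\|f^{(i)}\|_\infty+\sup_{x\ne y}\frac{|f^{(b)}(x)-f^{(b)}(y)|}{|x-y|^{\beta-b}}.$$
Covering numbers in $L^2$ and in supremum norm, with arbitrary centres, are $\mathcal N(F,\eta)$ and $\mathcal N_\infty(F,\eta)$. The Kullback–Leibler divergence is $\mathrm{KL}$, and $\mathrm{Hel}^2(f,g)=\int(\sqrt f-\sqrt g)^2$. Unless stated otherwise, $c,C>0$ depend only on the parameters $s,\rho,\beta,B,c_0,\mu$ of the assumptions. They never depend on $p$ or $n$.

## 2 Complexity Bounds for Additive Contractions

The first assumption is the contraction condition of Han, Chen and Wu (2025). The second is a Hölder version of their support, smoothness and sparsity conditions. We call the functions $h_{jk}$ *links*.

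**Assumption 1.** Let $H_{jk}$ be the Lipschitz constant of $h_{jk}$. Then $\|H\|_\infty\le\rho$, where $0<\rho<1$.

**Assumption 2.** Every link vanishes outside $[-c_0,c_0]$. For every $j$, we have $\sum_k\|h_{jk}\|_{C^\beta}\le B$, and at most $s$ of the links $h_{jk}$ are nonzero. Here $\beta\ge1$ and $s\in\{2,3,\dots,\infty\}$.

The map $h$ is then bounded and contracts the maximum norm. Hence (1) has a unique stationary solution for any error law.

Let $G$ be the isonormal Gaussian process on the $L^2$ space of a probability measure. The Gaussian width $w(F)$ of $F\subset L^2$ is the supremum of $\mathbb E\max_{f\in F'}G(f)$ over finite $F'\subset F$. Let $\mathcal A(F)$ consist of all finite sums $\sum_k\varphi_k\circ f_k$, where $f_k\in F$ and $(\varphi_k)$ satisfies the conditions that Assumptions 1 and 2 place on a row $(h_{jk})_k$. Given input sets $E_0,\dots,E_L\subset L^2$, define
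$$F_L=E_L,\qquad F_l=E_l+\mathcal A(F_{l+1})\quad(0\le l<L).\tag{2}$$
An element of $F_0$ is computed by a tree with inputs at its vertices and links on its edges. Put
$$\gamma=\frac12+\frac{\log(1/\rho)}{\log s},$$
with $\gamma=1/2$ if $s=\infty$. Let $\iota=4$ if $\gamma=\beta$, and $\iota=0$ otherwise.

**Theorem 1.** *The following bounds hold uniformly in $L$ and in the probability measure.*

*(i) $w(F_0)\le C\{1+\max_l w(E_l)\}$.*

*(ii) Suppose each $E_l$ is a union of at most $K\ge2$ sets $E$, each bounded by $A$ in $L^2$ and satisfying $\log\mathcal N(E,\eta)\le A\eta^{-1/\beta}$ for all $\eta>0$. Then, for $0<\eta\le1$,*
$$\log\mathcal N(F_0,\eta)\le C\{\eta^{-1/\beta}\log^\iota(2/\eta)+\eta^{-1/\gamma}\log K\},\tag{3}$$
*where $C$ also depends on $A$.*

**Remark 1.** At depth $l$, a tree can carry $S=s^l$ free terms of size $(\rho/s)^l=S^{-\gamma-1/2}$. This is the size of the wavelet coefficients of a function of smoothness $\gamma$. Depth therefore limits the effective smoothness to $\gamma$, however smooth the links are.

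**Remark 2.** The use of convex hulls to remove the width of a network goes back to Bartlett (1998). Zhang and Zhou (2024) bound covering numbers of networks with unknown edge functions in terms of layerwise coefficient norms. Maurer (2014) proves a general chain rule for Gaussian widths, with a large constant factor per layer. Our Lemma 1 treats scalar links with the factor $1+\delta$. This is what permits unlimited depth for every $\rho<1$.

## 3 Additive nonlinear VAR models with hidden variables

### 3.1 The model

Let $X_t$ be the stationary solution of (1). Split $x\in\mathbb R^p$ into its first $r$ coordinates $x^{\rm obs}$ and the remaining coordinates $x^{\rm hid}$. We observe $Y_t=X_t^{\rm obs}$ for $1\le t\le n$. The dimension $p$, the links and the error law are unknown.

**Assumption 3.** The errors are $\epsilon_t=(Z_t,0)+U_t$, where $(Z_t)$ and $(U_t)$ are independent i.i.d. sequences and $Z_t\sim N(0,I_r)$. One of the following holds.

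(i) (Independent errors.) The coordinates of $U_t$ are independent. Their quantile functions lie in a given set $\mathcal E\subset L^2(0,1)$ that contains $0$, is bounded by $\mu$, and satisfies $\log\mathcal N(\mathcal E,\eta)\le\mu\eta^{-1/\beta}$ for all $\eta>0$.

(ii) (Dependent errors.) $\mathbb E\exp(|U_t^{(j)}|/\mu)\le2$ for $j\le r$. The law of $U_t$ is otherwise arbitrary.

Case (i) includes centred Gaussian $U_t^{(k)}$ with unknown bounded variances. Case (ii) allows correlation between observed and hidden errors and requires no moments of the hidden ones. Both allow noise-free hidden coordinates, such as those created by stacking lags.

The links are not identified from $Y$, but the conditional density $f^*$ of $Y_{n+1}$ given $(Y_t)_{t\le n}$ is. We study the minimax risk per observed series,
$$R_n=\inf_{\hat f}\ \sup\ \frac1r\,\mathbb E\,\mathrm{KL}(f^*\|\hat f).$$
Here $\hat f$ is a density computed from $Y_1,\dots,Y_n$. The supremum is over all $p\ge r$ and all systems satisfying the assumptions.

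Our forecasts have the following form. Given a density $Q$ on $(\mathbb R^r)^n$ with successive conditional densities $Q_t$, set
$$\hat f(y)=\frac1n\sum_{t=1}^nQ_t(y\mid Y_{n-t+2},\dots,Y_n).\tag{4}$$
We take $Q$ to be a uniform mixture over a finite net, as in Yang and Barron (1999). The use of (4) for processes with infinite memory is due to Han, Jiang and Wu (2024). The difficulty is to find a net whose size does not depend on $p$.

### 3.2 Minimax rates

Put $\alpha_0=2\beta/(2\beta+1)$ and $\alpha=2\gamma/(2\gamma+1)$. This $\alpha$ is the exponent in the abstract. It equals $1/2$ when $s=\infty$, and $\alpha\ge\alpha_0$ exactly when $s^{2\beta-1}\rho^2\le1$. The constant $B_0$ below depends only on $\beta$.

**Theorem 2.** *Under Assumptions 1, 2 and 3(i), for all $n\ge2$ and $r\ge1$,*
$$R_n\le C\Big\{n^{-\alpha_0}\log^\iota n+\Big(\frac{\log(rn)}n\Big)^{\alpha}\Big\}.$$
*If $c_0\ge4$ and $B\ge B_0$, then*
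$$R_n\ge c\big\{n^{-\alpha_0}+n^{-\alpha}e^{-C\sqrt{\log n}}\big\}.$$

The two exponents agree whenever $\log r\le n^{o(1)}$. If $s^{2\beta-1}\rho^2<1$ and $r$ grows at most polynomially, the bounds match up to constants. The rate is then that of fully observed additive regression (Stone, 1985). Above the threshold the loss can be large: for $\beta=2$, $s=5$ and $\rho=0.9$, the exponent falls from $0.8$ to about $0.53$.

**Remark 3.** For $\beta=1$, the set $\mathcal E$ may contain all laws whose $q$-th moment is bounded by a given constant, where $q>2$. Indeed, cut $(0,1)$ dyadically towards its endpoints. On a piece of length $2^{-i}$, the quantile functions are monotone and $O(2^{i/q})$. Their entropy there at radius $\eta_i$ is at most $C2^{-i(1/2-1/q)}/\eta_i$ (van der Vaart and Wellner, 1996, Theorem 2.7.5). Taking $\eta_i=c\eta2^{-i(1/2-1/q)/2}$ and summing gives $C/\eta$. Consequently, when $s\rho^2\ge1$, the exponent $\alpha$ holds for this class of error laws and every $\beta\ge1$.

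**Theorem 3.** *Under Assumptions 1, 2 and 3(ii), for all $n\ge2$,*
$$R_n\le n^{-1/2}e^{C\sqrt{\log n}},$$
*where $C$ also depends on $r$. If $c_0\ge4$ and $B\ge B_0$, then*
$$R_n\ge n^{-1/2}e^{-C\sqrt{\log n}}.$$

The upper bound needs no sparsity. The lower bound uses only two links per equation, bounded hidden errors, and $O(\sqrt{\log n})$ hidden variables per observed series.

**Corollary 1.** *For fixed $r$, the bounds of Theorems 2 and 3 also hold, under the same conditions, for the minimax mean squared error in estimating $\mathbb E(Y_{n+1}\mid Y_t,\,t\le n)$. The constants may depend on $r$.*

**Remark 4.** The lower bounds involving $\alpha$ and $1/2$ use noise-free hidden coordinates. If all hidden variances are bounded away from zero, the upper bounds remain valid, but we do not claim that they are sharp. We also do not address computation, since the nets behind (4) are very large.

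**Proof Sketch.** With independent errors, all systems can be driven by common random variables. Only polynomially many hidden errors have appreciable influence, so Theorem 1(ii) gives a net. With dependent errors, this reduction is not available. We first show that the filter forgets its past after $n^{o(1)}$ steps. On a window of that length, we replace the error law by one with $n^{1/2+o(1)}$ atoms, and divide the systems into groups with comparable complete-data likelihoods. Within a group, rejection sampling shows that the observed likelihood ratios have Gaussian width $n^{o(1)}$. Sudakov's inequality then gives a net of the required size.

## 4 Proofs

We use the following standard facts. For (F1)–(F3), see Vershynin (2018, Chapters 7 and 8).

- **(F1)** $w(F+F')\le w(F)+w(F')$ and $w(\operatorname{conv}F)=w(F)$. If both sets contain $0$, then $w(F\cup F')\le w(F)+w(F')$.
- **(F2)** (Sudakov–Fernique.) Of two centred Gaussian processes on a finite set, one with uniformly larger $L^2$ increments has the larger expected maximum. In particular, a $\lambda$-Lipschitz map multiplies widths by at most $\lambda$.
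- **(F3)** (Sudakov; Dudley.) $\log\mathcal N(F,\eta)\le Cw(F)^2/\eta^2$ and $w(F)\le C\int_0^\infty\sqrt{\log\mathcal N(F,\eta)}\,d\eta$.
- **(F4)** The functions supported in $[-c_0,c_0]$ with $\|f\|_{C^\beta}\le b$ satisfy $\log\mathcal N_\infty(\cdot,\eta)\le C(b/\eta)^{1/\beta}$ (van der Vaart and Wellner, 1996, Theorem 2.7.1).
- **(F5)** Points $x_i$ are shattered by $F$ with margin $\delta$ if there are levels $z_i$ such that, for all signs $\sigma_i$, some $f\in F$ has $\sigma_i(f(x_i)-z_i)\ge\delta$ for all $i$. Let $F$ consist of functions on $m$ points, bounded by $b\ge\eta$. If at most $d$ points can be shattered with margin $\eta/4$, then $\log\mathcal N_\infty(F,\eta)\le C(1+d)\log^2(2bm/\eta)$ (Alon et al., 1997).
- **(F6)** $\mathrm{Hel}^2(f,g)\le\|f-g\|_1$ and $\mathrm{Hel}^2\le\mathrm{KL}\le\chi^2$. Also $\mathrm{KL}(f\|g)\le(2+\log\|f/g\|_\infty)\mathrm{Hel}^2(f,g)$ (Birgé and Massart, 1998).

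For joint densities $f(x,y)$ and $g(x,y)$, the triangle inequality gives
$$\int\mathrm{Hel}^2\big(f(\cdot\mid x),g(\cdot\mid x)\big)f(x)\,dx\le4\,\mathrm{Hel}^2(f,g).\tag{5}$$
For densities on $\mathbb R^r$, the Cauchy–Schwarz inequality and (F6) give
$$\Big\|\int y\,(f-g)\Big\|_2^2\le2\,\mathrm{KL}(f\|g)\int\|y\|_2^2\,(f+g).\tag{6}$$

### 4.1 Proof of the theorem in Section 2

**Lemma 1.** *Let $\Phi$ be a set of bounded $\lambda$-Lipschitz functions on $\mathbb R$, and put $D(\Phi)=\int_0^\infty\sqrt{\log\mathcal N_\infty(\Phi,\eta)}\,d\eta$. For $F\subset L^2$ and $0<\delta\le1$,*
$$w(\Phi\circ F)\le(1+\delta)\lambda\,w(F)+C\delta^{-1/2}D(\Phi).$$

*Proof.* We may assume both sets are finite. For $i\in\mathbb Z$, let $\pi_i$ assign to each $\varphi$ a centre within distance $2^{-i}$ from a minimal cover. With independent standard normal variables $g_{i,\cdot}$, independent of $G$, put
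$$V_\varphi=\sum_{i:\ \mathcal N_\infty(\Phi,2^{-i})>1}2^{2-i}g_{i,\pi_i\varphi}.$$
Bounding the maximum at each scale gives $\mathbb E\max V_\varphi\le CD(\Phi)$. If $2^{1-i}<\|\varphi-\varphi'\|_\infty\le2^{2-i}$, then $\pi_i\varphi\ne\pi_i\varphi'$. Hence $\mathbb E(V_\varphi-V_{\varphi'})^2\ge\|\varphi-\varphi'\|_\infty^2$. Moreover,
$$\|\varphi\circ f-\varphi'\circ f'\|_2^2\le(1+\delta)\lambda^2\|f-f'\|_2^2+(1+\delta^{-1})\|\varphi-\varphi'\|_\infty^2.$$
Apply (F2) with the process $\sqrt{1+\delta}\,\lambda G(f)+\sqrt{1+\delta^{-1}}\,V_\varphi$. ∎

**Proof of Theorem 1. Part (i).** Put $\rho_1=(1+\rho)/2$, and choose $\delta>0$ with $\rho(1+\delta)/(1-\delta)\le\rho_1$. For a row of nonzero links $\varphi_k$, let
$$a_k=(1-\delta)\,\mathrm{Lip}(\varphi_k)/\rho+\delta\|\varphi_k\|_{C^\beta}/B.$$
Then $\sum a_k\le1$. Each $\varphi_k/a_k$ lies in the set $\Phi$ of functions supported in $[-c_0,c_0]$ with Lipschitz constant at most $\rho/(1-\delta)$ and Hölder norm at most $B/\delta$. Since $0\in\Phi$, we have $\mathcal A(F)\subset\operatorname{conv}(\Phi\circ F)$. By (F1), (F4) and Lemma 1,
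$$w(\mathcal A(F))\le\rho_1w(F)+C.$$
Iterating in (2) proves the claim.

**Part (ii).** By (F3) and part (i), $w(F_l)\le C\sqrt{\log K}$ for every $l$. If $s=\infty$, Sudakov's inequality finishes the proof.

Let $s<\infty$. Put $\kappa=\sqrt s/\rho=s^\gamma$, and let $m\ge0$ be the least integer with $\kappa^{-m}\le\eta$. Appending input sets $\{0\}$ only enlarges $F_0$, so we may assume $L\ge m$. Adding zero links, we may use complete $s$-ary trees. For $0\le l\le m$, set
$$\eta_l=\kappa^{l-m},\qquad\delta_l=(1+\min\{l,m-l\})^{-2},\qquad T_l=s^l\eta_l^{-1/\beta}.$$

The *type* of a tree records, at each vertex of depth $l<m$:

- one of the $K$ sets containing its input, and a ball containing the input from a minimal $\eta_l$-cover of that set;
- for each incoming link, a ball containing it from a minimal uniform $\eta_l$-cover of the Hölder ball;
- the Lipschitz constant of each incoming link, rounded up to a multiple of $\delta_l\rho/s$.

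The logarithm of the number of types is at most
$$C\sum_{l<m}s^l\{\log K+\eta_l^{-1/\beta}+\log(2/\delta_l)\}\le Cs^m\log K+C\sum_{l<m}T_l.\tag{7}$$

Fix a type. For each vertex, consider the set of functions computed there by trees of this type. Let $w_l$ be the largest width of such a set at depth $l$. Then $w_m\le C\sqrt{\log K}$. At depth $l<m$, the rounded Lipschitz constants sum to at most $(1+\delta_l)\rho$. The possible inputs, and the possible links on each edge, have entropy integral at most $C\eta_l^{1-1/(2\beta)}$. By (F1), (F3) and Lemma 1,
$$w_l\le(1+\delta_l)^2\rho\,w_{l+1}+C\delta_l^{-1/2}\eta_l^{1-1/(2\beta)}.$$
The product $\prod_l(1+\delta_l)^2$ is bounded. Also $\rho^l\eta_l^{1-1/(2\beta)}=\kappa^{-m}T_l^{1/2}$ and $\rho^m=\kappa^{-m}s^{m/2}$. Therefore
$$w_0\le C\eta\Big\{\sum_{l<m}\delta_l^{-1/2}T_l^{1/2}+(s^m\log K)^{1/2}\Big\}.\tag{8}$$
The sequence $T_l$ is geometric, with $T_0\le C\eta^{-1/\beta}$ and $T_m=s^m\le C\eta^{-1/\gamma}$. Its ratio is $1$ only if $\gamma=\beta$. The sum in (8) is thus at most $C\max\{T_0,T_m\}^{1/2}$ if $\gamma\ne\beta$, and at most $C(1+m)^2T_0^{1/2}$ otherwise. Apply Sudakov's inequality within each type and add (7). ∎

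### 4.2 Proofs of the upper bounds in Section 3

Let $P^{X_0}$ be the conditional law of $(Y_1,\dots,Y_n)$ given $X_0$. The next lemma is a form of Proposition 1 of Han, Jiang and Wu (2024).

**Lemma 2.** *If $Q$ is the uniform mixture of a finite family $\mathcal Q$ of densities, then (4) satisfies*
$$\mathbb E\,\mathrm{KL}(f^*\|\hat f)\le\frac1n\Big\{\log|\mathcal Q|+\min_{Q'\in\mathcal Q}\mathbb E\,\mathrm{KL}(P^{X_0}\|Q')\Big\}.$$

*Proof.* By convexity, stationarity and the chain rule, $n$ times the left side is at most the expected divergence from $Q$ of the law of $(Y_1,\dots,Y_n)$ given $(Y_t)_{t\le0}$. That law is a conditional average of $P^{X_0}$. Use convexity again, and then $Q\ge Q'/|\mathcal Q|$. ∎

By convexity, the constant forecast $N(0,I_r)$ shows that $R_n\le C$. We may therefore assume that $n$ is large and that the asserted upper bounds are small.

**Proof of the upper bound in Theorem 2.** Put all systems on one probability space by using the same $Z_t$ and writing $U_t^{(k)}=e_k(\xi_t^{(k)})$. Here $e_k\in\mathcal E$, and the $\xi_t^{(k)}$ are independent uniform variables. Relabel the hidden coordinates so that
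$$u_k=\sum_{j\le r}\sum_{l\ge0}(H^l)_{jk}$$
is nonincreasing in $k>r$. This does not change the law of $Y$. We have $\sum_ku_k\le r/(1-\rho)$.

*Constructing the net.* Changing $U_{-l}^{(k)}$ by $x$ changes $Y_0^{(j)}$ by at most $(H^l)_{jk}|x|$. Replace all $U_t^{(k)}$ with $k>K$ by independent copies. By the Efron–Stein inequality, the mean squared change in $Y_0^{(j)}$ is at most
$$2\mu^2\sum_{k>K}\sum_l(H^l)_{jk}^2\le\frac{2\mu^2r}{(K-r)(1-\rho)^2}\le\eta^2$$
for $K=\lceil Cr/\eta^2\rceil$. The same bound then holds for some deterministic values of the copies. These constants may be clipped to $[-c_0-B,c_0+B]$ without changing the value of any link. Starting the recursion from $X_{-L}=\epsilon_{-L}$, where $B\rho^L\le\eta$, adds an error of at most $\eta$.

Thus $Y_0^{(j)}$ is within $2\eta$ of the class (2) in which $E_l$ consists of these bounded constants and the variables
$$Z_{-l}^{(k)}1_{\{k\le r\}}+e(\xi_{-l}^{(k)}),\qquad k\le K,\ e\in\mathcal E.$$
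This class does not depend on the system. Let $\mathcal H$ be its entropy bound (3). The systems fall into at most $e^{r\mathcal H}$ groups such that, within each group,
$$\max_{j\le r}\|Y_t^{(j)}-Y_t'^{(j)}\|_2\le6\eta.$$
Choose a representative $(h',U')$ of each group. Let $Q'$ be the density of its first $n$ observations when it is started from $X_1'=\epsilon_1'$.

*Bounding the divergence.* Let $m_t=h(X_{t-1})$ and $m_t'=h'(X_{t-1}')$ refer to the stationary versions of the true system and its representative. Feed the true observations into the representative:
$$\tilde m_1=0,\qquad\tilde m_{t+1}=h'\big(Y_t,(\tilde m_t+U_t')^{\rm hid}\big).$$
Given $X_0$ and $(\xi_t)_{t\ge1}$, both models have Gaussian one-step laws with identity covariance. Convexity and the chain rule give
$$\mathbb E\,\mathrm{KL}(P^{X_0}\|Q')\le\frac12\sum_{t=1}^n\mathbb E\big\|(m_t+U_t-\tilde m_t-U_t')^{\rm obs}\big\|_2^2.$$
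The vector on the right equals $Y_t-Y_t'+(m_t'-\tilde m_t)^{\rm obs}$. Put $\Delta_t=\max_k\|m_t'^{(k)}-\tilde m_t^{(k)}\|_2$. Then $\Delta_1\le B$ and $\Delta_{t+1}\le\rho\max\{6\eta,\Delta_t\}$, so $\Delta_t\le6\eta+B\rho^{t-1}$. The divergence is therefore at most $Cr(n\eta^2+1)$.

Lemma 2 gives $R_n\le C\{\eta^2+(1+\mathcal H)/n\}$. Take $\eta^2=n^{-\alpha_0}+(\log(rn)/n)^\alpha$. ∎

For the rest of this subsection, Assumption 3(ii) holds and constants may depend on $r$. We write $a\preccurlyeq b$ for $a\le e^{C\sqrt{\log n}}b$.

Put $\Lambda=3\sqrt{\log n}$. Let $\phi$ be the density proportional to $e^{-z^2/2}$ for $|z|\le\Lambda$ and to $e^{\Lambda^2/2-\Lambda|z|}$ otherwise. Then $\log\phi$ is $\Lambda$-Lipschitz. We also write $\phi$ for its $r$-fold product.

We *regularize* a system by giving $Z_t$ the density $\phi$ and clipping the coordinates of $U_t^{\rm obs}$ at $\pm3\mu\log n$, for $t\ge1$. This changes the law of $(X_0,Y_1,\dots,Y_n)$ by at most $1/n$ in total variation. The state $m_t=h(X_{t-1})\in[-B,B]^p$ evolves by
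$$Y_t=(m_t+U_t)^{\rm obs}+Z_t,\qquad m_{t+1}=h\big(Y_t,(m_t+U_t)^{\rm hid}\big).\tag{9}$$
For a regularized system $\theta$ and a window length $W$, let $P_\theta$ be the density of $(Y_1,\dots,Y_W)$ when $m_1=0$. Let $q_\theta$ be the corresponding conditional density of $Y_W$ given the preceding observations.

**Lemma 3.** *There are $W,M\preccurlyeq1$ such that the following holds for every regularized system and every law of $m_1$ on $[-B,B]^p$. The density of $(Y_1,\dots,Y_W)$ is at most $MP_\theta$. The conditional density of $Y_W$, given any values of the preceding observations, is within $1/n$ of $q_\theta$ in $L^1$.*

*Proof.* We use Birkhoff's cone method; compare Liverani (1995) and Atar and Zeitouni (1997). Define
$$\mathcal L_yf(m)=\mathbb E\big[\phi\big(y-(m+U_1)^{\rm obs}\big)\,f\big(h(y,(m+U_1)^{\rm hid})\big)\big].$$
The window density given $m_1=m$ is $\mathcal L_{y_1}\cdots\mathcal L_{y_W}1(m)$. Let $\mathcal C_\Gamma$ be the convex cone of positive functions on the cube whose logarithms are $\Gamma$-Lipschitz in the maximum norm. Take $\Gamma=2r\Lambda/(1-\rho)$ and recall $\rho_1=(1+\rho)/2$. Then $\mathcal L_y$ maps $\mathcal C_\Gamma$ into $\mathcal C_{r\Lambda+\rho\Gamma}=\mathcal C_{\rho_1\Gamma}$. This proves the first claim with $M=e^{\Gamma B}$.

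Write $f\ge_{\mathcal C}g$ if $f-g\in\mathcal C_\Gamma\cup\{0\}$, and put $\delta=(1-\rho_1)e^{-2\Gamma B}/2$. Suppose $f,g\in\mathcal C_{\rho_1\Gamma}$ and $f(0)=g(0)$. Then $\delta g\le(1-\rho_1)f/2$. Along any segment, the absolute slope of $f-\delta g$ is at most $\rho_1\Gamma(f+\delta g)\le\Gamma(f-\delta g)$. By scaling,
$$f\ge_{\mathcal C}\delta\,\frac{f(0)}{g(0)}\,g\qquad\text{for }f\in\mathcal C_{\rho_1\Gamma}\cup\{0\},\ g\in\mathcal C_{\rho_1\Gamma}.\tag{10}$$

Now suppose $g\in\mathcal C_\Gamma$ and $\lambda_+g\ge_{\mathcal C}f\ge_{\mathcal C}\lambda_-g$. Use (10) to compare $\mathcal L_y(f-\lambda_-g)$ and $\mathcal L_y(\lambda_+g-f)$ with $\mathcal L_yg$. Their values at $0$ sum to $(\lambda_+-\lambda_-)\mathcal L_yg(0)$. Hence $(\mathcal L_yf,\mathcal L_yg)$ satisfies bounds of the same kind, with gap $(1-\delta)(\lambda_+-\lambda_-)$.

Start from $f=\mathcal L_{y_W}1$ and $g=1$, for which (10) allows $\lambda_-=0$ and $\lambda_+=f(0)/\delta$. After $W-1$ steps, the conditional densities at $y_W$ for all initial laws lie in one interval of length $\delta^{-1}(1-\delta)^{W-1}\mathcal L_{y_W}1(0)$. The last factor integrates to one in $y_W$. Take $W=1+\lceil\delta^{-1}\log(n/\delta)\rceil$. ∎

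**Lemma 4.** *There is a set $\Theta$ of regularized systems with $\log|\Theta|\preccurlyeq\sqrt n$ such that every regularized system $\theta$ has some $\theta'\in\Theta$ with $\mathrm{Hel}^2(P_\theta,P_{\theta'})\le Cn^{-1/2}$.*

*Proof.* It suffices to find a cover with arbitrary centres, since choosing one system in each ball at most doubles the radius.

**Step 1: complete-data likelihood.** Let $a_t\in\mathbb Z^r$ be the integer part of $U_t^{\rm obs}$. It ranges over a fixed set of $R\le(C\log n)^r$ points, with probabilities $\pi(a)$. Write $U_t=u(a_t,v_t)$, where $v_t$ is an independent uniform variable and $u^{\rm obs}(a,v)-a\in[0,1]^r$. We may clip $u^{\rm hid}$ at $\pm(c_0+B)$ without affecting (9).

We shall cover the densities of $x=(y_t,a_t)_{t\le W}$, still denoted by $P_\theta$. This suffices because marginalization decreases Hellinger distance. The joint density of $x$ and $v=(v_t)_{t\le W}$ is
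$$k_\theta(x,v)=\prod_{t\le W}\pi(a_t)\,\phi\big(y_t-a_t-g_t(x,v)\big),\qquad g_t=m_t^{\rm obs}+u^{\rm obs}(a_t,v_t)-a_t,$$
where $m_t$ is computed from (9) with $m_1=0$. Changing $v_t$ alters $g_t$ by at most $1$ and $g_{t+l}$ by at most $2B\rho^{l-1}$ in the maximum norm. After enlarging $M\preccurlyeq1$, it follows that
$$k_\theta(x,v)\le M\,k_\theta(x,v')\quad\text{if }v,v'\text{ differ in one coordinate}.\tag{11}$$

Round $\pi$ to a probability vector with entries in $n^{-2}\mathbb Z$. This changes $P_\theta$ by at most $2WR/n^2$ in $L^1$ and leaves at most $(n^2+1)^R$ possibilities. We may therefore fix $\pi$.

**Step 2: finitely many error values.** We use a version of Maurey's sampling argument (Pisier, 1981). Let $N=\lceil4MW^2\sqrt n\rceil$, and draw independent uniform points $z_1,\dots,z_N$. Let $P^z$ be the average of $k_\theta(\cdot,z_{i_1},\dots,z_{i_W})$ over all index tuples. Let $P^\circ$ be the average over tuples with distinct entries. Then $\|P^z-P^\circ\|_1\le W^2/N$ and $\mathbb E_zP^\circ=P_\theta$.

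Fix $x$, and let $\kappa(v)=k_\theta(x,v)/P_\theta(x)$. By (11), every $J$-dimensional marginal of this density is at most $M^J$. If two tuples $i,i'$ with distinct entries share $J$ indices, integrating out the unshared points gives
$$\mathbb E_z\,\kappa(z_i)\kappa(z_{i'})\le M^J.$$
For independent uniformly chosen such tuples, each successive entry of $i'$ belongs to $i$ with conditional probability at most $2W/N$. Hence
$$\mathbb E_z\,\chi^2(P^\circ\|P_\theta)\le(1+2MW/N)^W-1\le n^{-1/2}.$$
So some choice of $z$ has $\mathrm{Hel}^2(P^z,P_\theta)\le Cn^{-1/2}$.

It remains to cover the models in which $v_t$ is uniform on $\{1,\dots,N\}$ and $u$ is any function obeying the bounds of Step 1. Inequality (11) still holds for these models.

**Step 3: a coarse uniform cover.** Each coordinate $g_t^{(j)}$ belongs to a class of the form (2). Its inputs at depth $l$ are bounded functions of $(a_{t-l},v_{t-l})$ and the $r$ coordinates of $y_{t-l}$, clipped at $\pm c_0$. Vertices representing past observations receive zero links.

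Under any probability measure, the functions of a discrete variable $T$ that are bounded by $b$ have width at most $b\sum_i\mathbb P(T=i)^{1/2}$. This follows by expanding in the indicators of $\{T=i\}$. Suppose that each $(a_l,v_l)$ is a function of a discrete variable $T_l$. Then (F1) and Theorem 1(i) give
$$w\big(\{g_t^{(j)}:\text{all models}\}\big)\le C\sum_{l\le W}\sum_i\mathbb P(T_l=i)^{1/2}.\tag{12}$$
With $T_l=(a_l,v_l)$, the right side is at most $CW\sqrt{RN}$.

Put $\eta=1/(rW\Lambda)$. If $d$ points are shattered with margin $\eta/16$, the width under the uniform measure on them is at least $c\eta\sqrt d$. Hence $d\preccurlyeq\sqrt n$.

Each $g_t^{(j)}$ is bounded by $B+1$, is $1$-Lipschitz in $y$ for the maximum norm, and depends only on the clipped $y$. Take a grid of mesh $\eta/4$ in the clipped $y$, together with all values of $(a_l,v_l)_{l\le W}$. The logarithm of its size is $\preccurlyeq1$. Apply (F5) on this grid at radius $\eta/4$, for each of the $rW$ pairs $(t,j)$.

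This divides the models into groups, the logarithm of whose number is $\preccurlyeq\sqrt n$. Within a group, corresponding functions $g_t^{(j)}$ differ by at most $\eta$ everywhere. Since $\log\phi$ is $\Lambda$-Lipschitz in each coordinate, any two members satisfy
$$|\log(k_\theta/k_{\theta'})|\le1.\tag{13}$$

**Step 4: the width of the likelihood ratios.** Fix a group and a member with densities $k_0$ and $P_0$. Put $\Delta_\theta=\log(k_\theta/k_0)$. Then $P_\theta(x)/P_0(x)$ is the conditional mean of $e^{\Delta_\theta(x,v)}$ given $x$ under $k_0$.

We draw from this conditional law by rejection sampling with shared randomness, a device used for communication by Harsha et al. (2010). By (11), the conditional probabilities $p_t(\cdot\mid x,v_1,\dots,v_{t-1})$ of $v_t$ are at most $M/N$. Let $\omega=(v_{t,i},b_{t,i})_{t\le W,\,i\ge1}$ consist of independent uniform variables on $\{1,\dots,N\}$ and $[0,1]$, respectively. Define successively
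$$I_t=\min\Big\{i:\ b_{t,i}\le\frac NM\,p_t(v_{t,i}\mid x,V_1,\dots,V_{t-1})\Big\},\qquad V_t=v_{t,I_t}.$$
For every $x$, the vector $V(x,\omega)$ has the required conditional law, and $I_t$ is geometric with success probability $1/M$. Thus
$$P_\theta(x)/P_0(x)=\mathbb E_\omega\exp\{\Delta_\theta(x,V(x,\omega))\}.\tag{14}$$

Fix $\omega$ and work in $L^2(P_0)$. The pair $(a_t,V_t)$ is now a function of $T_t=(a_t,I_t)$, so (12) applies with this choice. By Jensen's inequality,
$$\mathbb E_\omega\sum_{a,i}P_0(a_t=a,\,I_t=i)^{1/2}\le\sum_{a,i}\Big\{\frac{\pi(a)}M\Big(1-\frac1M\Big)^{i-1}\Big\}^{1/2}\le2\sqrt{RM}.$$
This bound does not involve $N$.

The function $\Delta_\theta$ is a sum of $rW$ terms, each a $\Lambda$-Lipschitz transform of one $g_t^{(j)}$. By (13), the exponential is $e$-Lipschitz on its range. By (F1), (F2) and (12), the integrands in (14) therefore form a class whose width has $\omega$-expectation at most $CW^2\Lambda\sqrt{RM}$. The map $(f_1,\dots,f_k)\mapsto\mathbb E\max_iG(f_i)$ is convex and continuous, so Jensen's inequality in (14) gives
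$$w\big(\{P_\theta/P_0:\theta\text{ in the group}\}\big)\le CW^2\Lambda\sqrt{RM}\preccurlyeq1.$$
By (F3), these ratios have an $L^2(P_0)$ cover of radius $n^{-1/4}$ and logarithmic size $\preccurlyeq\sqrt n$. The ratios lie in $[1/e,e]$, so Hellinger distances are at most a constant times these $L^2$ distances. Taking the union over groups and over $\pi$ completes the proof. ∎

**Proof of the upper bound in Theorem 3.** Let $\tau$ be the density proportional to $(1+\|y\|_2)^{-r-3}$. For $\theta'\in\Theta$, define $Q'$ through its conditional densities:
$$Q_t'=\tau\quad(t<W),\qquad Q_t'=(1-n^{-1})\,q_{\theta'}(\cdot\mid Y_{t-W+1},\dots,Y_{t-1})+n^{-1}\tau\quad(t\ge W).$$
Let $f_t$ be the true conditional density of $Y_t$ given $X_0,Y_1,\dots,Y_{t-1}$. It is a mixture of bounded shifts of the density of $\epsilon_t^{\rm obs}$, so $f_t\le C\tau$ by Assumption 3(ii). Hence $\mathrm{KL}(f_t\|Q_t')\le C$ for $t<W$. For $t\ge W$, (F6) gives
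$$\mathrm{KL}(f_t\|Q_t')\le C\log n\cdot\mathrm{Hel}^2(f_t,Q_t').$$

Let $\theta$ be the regularized true system, let $\bar f_t$ be its counterpart of $f_t$, and choose $\theta'$ by Lemma 4. For $t\ge W$, we have four bounds:

- $\mathbb E\,\mathrm{Hel}^2(f_t,\bar f_t)\le8/n$, by (5).
- $\mathrm{Hel}^2(\bar f_t,q_\theta)\le1/n$, by Lemma 3 applied to the law of $m_{t-W+1}$ given $X_0,Y_1,\dots,Y_{t-W}$.
- $\mathbb E\,\mathrm{Hel}^2(q_\theta,q_{\theta'})\le2/n+4M\,\mathrm{Hel}^2(P_\theta,P_{\theta'})$, by passing to the regularized law and using Lemma 3 and (5).
- $\mathrm{Hel}^2(q_{\theta'},Q_t')\le2/n$.

The triangle inequality and the chain rule give $\mathbb E\,\mathrm{KL}(P^{X_0}\|Q')\preccurlyeq\sqrt n$. Lemma 2 now yields $R_n\preccurlyeq n^{-1/2}$. ∎

### 4.3 Proofs of the lower bounds in Section 3

**Lemma 5.** *Let $\theta\in\{-1,1\}^S$ index stationary scalar processes $Y_t=V_t+Z_t$, where $Z_t$ is standard normal and independent of $V_t$ and the past of $Y$. Suppose that, for some $D\le n$:*

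*(a) $|V_t|\le1/D$, and the law of $V_t$ given the past of $Y$ depends only on $\theta$ and a vector $x_t$ of $d$ distinct fixed lags among $Y_{t-1},\dots,Y_{t-D}$.*

*(b) For $x_t\in[-1,1]^d$, the mean of this law is $\sum_i\theta_if_i(x_t)$. The $f_i$ are orthogonal in $L^2([-1,1]^d)$ and have norms at least $b$.*

*(c) If $\theta,\theta'$ differ in one coordinate, the divergence between the conditional laws of $Y_t$ given $x_t$ has expectation at most $C/n$ under $\theta$.*

*Then, under the uniform prior, the Bayes risks for the conditional mean in squared error and for $f^*$ in KL are both at least $c^dSb^2$.*

*Proof.* Let $\phi_0$ be the standard normal density. Each one-step conditional density is at least $\phi_0(y)e^{-|y|/D-1/D^2}$. Consider the last $D$ observations, on the set where $x_{n+1}\in[-1,1]^d$ and the absolute values of the other $D-d$ coordinates sum to at most $2D$. On this set, their density given the earlier past is at least $e^{-4}$ times the standard normal density. The condition on the other coordinates has normal probability at least $1/2$.

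Average a point forecast over those other coordinates. By Jensen's inequality, its risk is at least
$$c^d\,\mathbb E\int_{[-1,1]^d}\Big(\hat g(x)-\sum_i\theta_if_i(x)\Big)^2dx,$$
where the function $\hat g$ depends only on $Y_1,\dots,Y_{n-D}$.

For neighbouring parameters, the laws of these observations have bounded divergence. Indeed, each of the first $D$ steps contributes at most $2/D^2$ by convexity, and (c) controls the rest. Bessel's inequality and Assouad's lemma (Tsybakov, 2009, Theorem 2.12) give the bound for squared error.

The Bayes density forecast is the posterior predictive density. It and $f^*$ have bounded second moments, so (6) gives the bound for KL. ∎

**Proof of the lower bounds in Theorems 2 and 3.** The minimax risk is nonincreasing in $n$, so we may take $n$ large. It suffices to treat $r=1$, because Bayes risks add over $r$ independent systems with independent priors. In all constructions $U_t^{\rm obs}=0$.

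*The term $n^{-\alpha_0}$.* Use no hidden variables. Let $\psi$ be a nonzero smooth function supported in $(-1,0)$, and put
$$S=\lceil n^{1/(2\beta+1)}\rceil,\qquad f_i(x)=cS^{-\beta}\psi(Sx-i),\qquad h_{11}=\sum_{i\le S}\theta_if_i.$$
The assumptions hold for small $c$. The stationary density is bounded by $1$, so neighbouring divergences are $O(S^{-2\beta-1})=O(1/n)$. Lemma 5 with $D=d=1$ gives the bound $cS^{-2\beta}$.

*A circuit for a sinusoid.* The other two bounds use orthogonal sinusoids of many variables, as in Klusowski and Barron (2017). We compute them from lags of the single observed series.

Fix a smooth function $\chi$ supported in $[-4,4]$, with $\chi(x)=x$ on $[-1,1]$ and $|\chi'|\le1$. Set $B_0=\|\chi\|_{C^\beta}$. Choose $\lambda\in(0,1/8]$ so small that any two links of the form $\lambda'\chi$ or $\lambda'\chi^2$, with $|\lambda'|\le\lambda$, form an admissible row. Put $d=\lceil\sqrt{\log n}\rceil$ and $J=\lceil e^d\rceil$, and let $u\in[-1,1]^d$. Hidden errors are zero unless specified. All hidden values below lie in $[-1,1]$, where $\chi$ is the identity.

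A chain of $d$ hidden variables with links $\lambda\chi$ stores $\lambda^i\chi(Y_{t-i})$ for $i\le d$. Write $x_i=\chi(Y_{t-i})$. We form the products $u_ix_i$ in one of two ways.

- *Fixed $u$.* Apply the link $\lambda^{d+1-i}u_i\chi$ to the $i$-th stored value. This gives $\lambda^{d+1}u_ix_i$.
- *Random $u$.* Feed the $i$-th stored value through $\lambda^{d+1-i}\chi$ into two variables with errors $\pm\lambda^{d+1}u_i$. Their values are $\lambda^{d+1}(x_i\pm u_i)$. Combining them through the links $\pm\lambda\chi^2$ gives $4\lambda^{2d+3}u_ix_i$.

Sum the products through a binary tree with links $\lambda\chi$ and all leaves at the same depth. The result is $\kappa\,u\cdot x$, for a constant $\kappa\in[e^{-Cd},1]$. Finally apply the link
$$z\mapsto a\,\frac{\chi(z)}z\,\sin(\pi Jz/\kappa),\qquad a=c(\kappa/J)^{\lceil\beta\rceil}.$$
It is admissible for small $c$, and $e^{-Cd}\le a\le e^{-d}$. The circuit has $O(d)$ variables and at most two links per equation. After a fixed delay of $O(\log d)$ steps, it outputs $a\sin(\pi Ju\cdot x)$.

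Since $J^d\ge n$, for any $S\le n$ we can choose distinct $\omega_1,\dots,\omega_S\in\{1,\dots,J\}^d$. The functions $\sin(\pi\omega_i\cdot x)$ are orthogonal on $[-1,1]^d$ and have norms at least $1$. In both constructions below, the total memory is $D=O(\log n)$, so $a\le1/D$ for large $n$.

*The term $n^{-\alpha}$ in Theorem 2.* For $s<\infty$, take a complete $s$-ary tree with links $(\rho/s)\chi$ and the observed variable at its root. Let its depth $l$ be the least integer with $\sigma=(\rho/s)^l\le n^{-1/2}$. It has $S=s^l\le C\sqrt n$ leaves, and
$$S\sigma^2=\sigma^{2\alpha}\ge cn^{-\alpha}.$$
For $s=\infty$, use one layer of $S=\lceil\sqrt n\rceil$ links $\sigma\chi$, with $\sigma=\rho/S$. Again $S\sigma^2\ge cn^{-\alpha}$.

At leaf $i$, place the output of a circuit with fixed $u=\theta_i\omega_i/J$. All hidden errors vanish, so Assumption 3(i) holds. With $x$ evaluated at the appropriate lags,
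$$V_t=a\sigma\sum_{i\le S}\theta_i\sin(\pi\omega_i\cdot x).$$
We have $|V_t|\le a$, and neighbouring divergences are at most $2a^2\sigma^2\le2/n$. Lemma 5 gives the bound $c^dSa^2\sigma^2\ge n^{-\alpha}e^{-Cd}$.

*The bound in Theorem 3.* Let $S=\lceil\sqrt n\rceil$, and connect a single circuit to the observed variable. Use the random input $u=\theta_I\omega_I/J$, where $I$ is drawn uniformly from $\{1,\dots,S\}$, independently in each period. Assumption 3(ii) holds, and
$$V_t=a\,\theta_I\sin(\pi\omega_I\cdot x).$$
The draw used here first reaches the observed variable at time $t$, so it is independent of the past of $Y$. Conditions (a) and (b) of Lemma 5 therefore hold with $f_i=(a/S)\sin(\pi\omega_i\cdot x)$.

Neighbouring conditional densities differ by at most $2S^{-1}\phi_0(y)e^{|y|}$, and each is at least $\phi_0(y)e^{-|y|-1}$. Their $\chi^2$ divergence is at most $C/S^2\le C/n$, which verifies (c). Lemma 5 gives the bound $c^da^2/S\ge n^{-1/2}e^{-Cd}$. ∎

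**Proof of Corollary 1.** All one-step conditional densities of the models $Q'$ have second moments bounded in terms of $r$ and the parameters. The same is therefore true of their mixture $\hat f$, and it is also true of $f^*$. By (6), the mean of $\hat f$ attains the upper bounds. The lower bounds for squared error are part of Lemma 5 and the constructions above. ∎

## References

Alon, N., Ben-David, S., Cesa-Bianchi, N. and Haussler, D. (1997). Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM* 44.

Atar, R. and Zeitouni, O. (1997). Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33.

Bartlett, P. L. (1998). The sample complexity of pattern classification with neural networks. *IEEE Trans. Inform. Theory* 44.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

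Birgé, L. and Massart, P. (1998). Minimum contrast estimators on sieves. *Bernoulli* 4.

Geiger, P., Zhang, K., Schölkopf, B., Gong, M. and Janzing, D. (2015). Causal inference by identification of vector autoregressive processes with hidden components. *ICML*.

Han, Y., Chen, L. and Wu, W. B. (2025). Estimation of high-dimensional nonlinear vector autoregressive models. arXiv:2511.18641.

Han, Y., Jiang, T. and Wu, Y. (2024). Prediction from compression for models with infinite memory, with applications to hidden Markov and renewal processes. arXiv:2404.15454.

Harsha, P., Jain, R., McAllester, D. and Radhakrishnan, J. (2010). The communication complexity of correlation. *IEEE Trans. Inform. Theory* 56.

Jalali, A. and Sanghavi, S. (2012). Learning the dependence graph of time series with latent factors. *ICML*.

Klusowski, J. M. and Barron, A. R. (2017). Minimax lower bounds for ridge combinations including neural nets. *ISIT*.

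Liverani, C. (1995). Decay of correlations. *Ann. of Math.* 142.

Maurer, A. (2014). A chain rule for the expected suprema of Gaussian processes. arXiv:1411.2635.

Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique.

Sharan, V., Kakade, S., Liang, P. and Valiant, G. (2018). Prediction with a short memory. *STOC*.

Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* 13.

Tong, X. T. and van Handel, R. (2014). Conditional ergodicity in infinite dimension. *Ann. Probab.* 42.

Tsiamis, A. and Pappas, G. J. (2023). Online learning of the Kalman filter with logarithmic regret. *IEEE Trans. Automat. Control* 68.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

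Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Whiteley, N. (2021). Dimension-free Wasserstein contraction of nonlinear filters. *Stochastic Process. Appl.* 135.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Ann. Statist.* 27.

Zhang, X. and Zhou, H. (2024). Generalization bounds and model complexity for Kolmogorov–Arnold networks. arXiv:2410.08026.

Zhou, H. H. and Raskutti, G. (2019). Non-parametric sparse additive auto-regressive network models. *IEEE Trans. Inform. Theory* 65.
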